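# The Rough Estimator of the Expected Gradient Outerproduct at Nearly Linear Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected gradient outerproduct (EGOP) $G$ of a regression function on $\mathbb{R}^d$ can be estimated cheaply by differencing a kernel smoother at the sample points. The known guarantee for this rough estimator needs a sample exponential in $d$. We determine what it computes when the sample is nearly linear in $d$. For inputs uniform on a sphere, the standard continuous kernels of compact support, a small difference step and a wide range of bandwidths, it converges after scaling to an explicit matrix. For normalized Gaussian inputs, standardized labels and a target of pure Hermite degree $p\ge2$, that matrix is $I+2G$. Thus $d\,\mathrm{polylog}\,d$ samples suffice to estimate $G$, although estimating the target takes order $d^p$.

We then study repeated use of the estimator, with Gaussian inputs and a Gaussian kernel. Two passes over one sample, combined with deflation, recover the relevant subspace of every fixed polynomial multi-index model from $d\,\mathrm{polylog}\,d$ samples. For links such as a Hermite polynomial or a product of coordinates, plain iteration makes nearest neighbor regression consistent at the same sample size.

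## 1 INTRODUCTION

Let $f(x)=\mathbb{E}[Y\mid X=x]$ with $X\in\mathbb{R}^d$. The EGOP

$$G=\mathbb{E}\left[\nabla f(X)\nabla f(X)^\top\right]$$

records how much $f$ varies in each direction. Trivedi, Wang, Kpotufe and Shakhnarovich [14] estimate it by taking finite differences of a kernel smoother at the sample points and averaging their outer products. They then use the estimate $\hat G$ as a metric for nearest neighbor prediction.

Their theorem treats $\hat G$ as an average of accurate gradient estimates, so it needs $n$ exponential in $d$. Their experiments show gains with $d=166$ and $n=3000$. This leaves open what $\hat G$ estimates when the smoother is far from $f$, and whether the resulting metric can overcome the curse of dimension.

We show that $\hat G$ can succeed in this regime by a different mechanism. In high dimension the neighbors of a sample point $X_l$ resemble a random subsample, and they all lie near the edge of the kernel window. The smoother therefore nearly equals $Y_l$ at $X_l$, and a step toward the other points pulls it toward their labels. Up to a common factor, its gradient at $X_l$ behaves like

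$$u_l=\frac1n\sum_{j}(Y_l-Y_j)(X_l-X_j).\tag{1}$$

This vector is far from $\nabla f(X_l)$. But for centered variables, the average of $u_lu_l^\top$ approaches

$$T=\mathbb{E}\left[Y^2XX^\top\right]+3bb^\top,\qquad b=\mathbb{E}[YX],\tag{2}$$

as soon as $n$ is slightly larger than $d$. Our results, all for a small difference step, are as follows.

- **The limit.** After scaling, $\hat G$ converges to $T$ in spectral norm. For spherical inputs this holds for the standard continuous kernels of compact support, even with polylogarithmically many neighbors per point (Theorem 1). For a suitably tuned Gaussian kernel, the reduction to (1) holds on any data set with nearly equal pairwise distances (Theorem 2).
- **Consistency for the EGOP.** For Gaussian inputs and a target of pure Hermite degree $p\ge2$, we have $T=\mathrm{Var}(Y)I+2G$. Hence $G$ is estimated from $d\,\mathrm{polylog}\,d$ samples, with no low-rank assumption (Corollary 1).
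- **Every polynomial multi-index model.** A single pass can miss a relevant direction. With Gaussian inputs and kernel, two passes and deflation recover the whole relevant subspace for every fixed polynomial link (Theorem 3).
- **Plain iteration.** In the same model, suppose $T-\mathrm{Var}(Y)I$ is a positive multiple of the projector on the relevant subspace. Repeating the preprocessing of [14] $O(\log\log d)$ times then makes nearest neighbor regression consistent (Theorem 4).

The last two results also need only $d\,\mathrm{polylog}\,d$ samples, which is optimal up to logarithms.

Section 2 reviews earlier work and Section 3 fixes the setup. Section 4 analyzes one pass, and Section 5 analyzes repeated passes.

## 2 SUMMARY OF RELEVANT WORK

In fixed dimension, iterated gradient-based metrics are analyzed in [7, 8]. The high-dimensional guarantees we know for gradient outerproduct methods need a power of $d$ that grows with the degree of the target. Yuan et al. [16] assume a known input density. For Gaussian inputs and links of degree $p$, their error is $d^{O(p)}n^{-1/2}$. Zhu et al. [17] show on the hypercube that kernel ridge regression with $n=d^{p+\delta}$ recovers the EGOP of the part of $f$ of degree at most $p$. They also analyze one metric update of the recursive feature machine of [13], and leave the accuracy of the second fit as a conjecture. For the estimator of [14], we obtain exponent one for every degree, and we follow the recursion through to prediction.

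Nearly linear sample size for Gaussian polynomial multi-index models is already attained by purpose-built spectral algorithms [2, 3]. What is new here is that the gradient outerproduct of a kernel smoother attains it, using the raw labels. Theorem 3 borrows two ideas from Chen and Meka [2]: large labels force large relevant coordinates, and directions already found can be removed by restricting to a slab.

Matrices like (2) appear in contour regression [10] and phase retrieval [12]. Since (2) involves $Y^2$, the $d^{p/2}$ barrier for correlational queries [4] does not apply to it. That reusing data can transform the labels implicitly was discovered for neural networks [5, 9]. In our setting it happens through the lengths of the sample points in the learned metric.

Concentration of distances is a familiar obstacle for nearest neighbor methods [1], and [6] exhibits the special role of the diagonal of a high-dimensional kernel matrix. Expansion of spherical random geometric graphs is studied in [11]. We prove the weighted version that we need.

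## 3 SETUP AND DEFINITIONS

We let $d\to\infty$ with $d\le n\le d^{C_0}$. Matrix norms are spectral unless marked otherwise. Constants $C$ do not depend on $d$ or $n$. We write $a\lesssim b$ or $a=\tilde O(b)$ if $|a|\le b(\log d)^C$ for large $d$. The abbreviation w.h.p. means with probability tending to one, and $\mathbb{E}_n$ denotes a sample average.

### 3.1 THE ESTIMATOR

Given a kernel $K$, a bandwidth $h$ and a step $t$, define

$$f_n(x)=\frac{\sum_jK(\|x-X_j\|/h)\,Y_j}{\sum_jK(\|x-X_j\|/h)},\qquad \hat g_l=\left(\frac{f_n(X_l+te_i)-f_n(X_l-te_i)}{2t}\right)_{i\le d},\qquad \hat G=\frac1n\sum_l\hat g_l\hat g_l^\top.$$

Throughout, $0<t\le n^{-4}$; we have not optimized this restriction. This is the practical version of the estimator in [14], which only checks that the shifted windows are nonempty. Here they always contain $X_l$.

The scale of a metric is immaterial, so for $M\succeq0$ we put $\langle M\rangle=dM/\operatorname{tr}M$, with $\langle0\rangle=0$.

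**Definition 1.** A nonincreasing kernel with $K(0)=1$ has *edge order* $q\in\{1,2,\dots\}$ if $K(u)=(1-u^2)_+^q\varphi(u)$, where $\varphi$ is positive and $C^2$ on $[0,1]$.

The triangular and Epanechnikov kernels have $q=1$, the biweight has $q=2$, and the triweight and tricube have $q=3$. We also use the Gaussian kernel $K(u)=e^{-u^2}$. It can be cut off beyond the range of the sample without changing $\hat G$.

For a symmetric $n\times n$ matrix $A$, let $U(A)$ be the $n\times d$ matrix with rows

$$\sum_jA_{lj}(Y_l-Y_j)(X_l-X_j)^\top,$$

and let $T_n(A)=U(A)^\top U(A)/n$. Put $J=\mathbf{1}\mathbf{1}^\top/n$ and $T_n=T_n(J)$. The rows of $U(J)$ are the vectors (1), so

$$T_n=\mathbb{E}_n\left[(Y-\bar Y)^2(X-\bar X)(X-\bar X)^\top\right]+3b_nb_n^\top,\tag{3}$$

where $b_n$ is the sample covariance of $X$ and $Y$. We write $\Sigma_n$ for the sample covariance matrix of $X$.

### 3.2 DISTRIBUTIONAL QUANTITIES AND ASSUMPTIONS

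Samples are i.i.d. unless stated otherwise, and each result names the assumptions it uses. Since $\langle\hat G\rangle$ is invariant under affine changes of $Y$, we standardize the label.

**A1 (Labels).** $\mathbb{E}Y=0$, $\mathbb{E}Y^2=1$, and $(\mathbb{E}|Y|^r)^{1/r}\le C_0r^{p/2}$ for all $r\ge2$, where $p\ge0$ is fixed.

Bounded labels have $p=0$. Under A1, all $|Y_l|\le B:=C(\log n)^{p/2}$ with probability at least $1-n^{-9}$.

**A2 (Spherical inputs).** $X$ is uniform on the sphere of radius $\sqrt d$.

**A3 (Product inputs).** The coordinates of $X$ are independent and uniformly sub-Gaussian, with mean zero and variance one.

**A4 (Polynomial multi-index model).** $X\sim N(0,I_d)$ and $Y=g(PX)+\eta$ is standardized. The matrix $P\in\mathbb{R}^{k\times d}$ has orthonormal rows. The polynomial $g$ is fixed, and $\partial_vg\not\equiv0$ for all $v\ne0$. The noise $\eta$ is independent of $X$ and has a fixed centered sub-Gaussian law.

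By hypercontractivity, A1 holds for a standardized label that is a polynomial of degree $p\ge1$ in Gaussian or uniform $\pm1$ inputs plus sub-Gaussian noise.

Under A1 with A2 or A3, Cauchy–Schwarz gives $\|T\|\le C$ and $\operatorname{tr}T/d=1+O(d^{-1/2})$. Hence, for any $s>0$ and small $\epsilon$,

$$\|s\hat G-T\|\le\epsilon\quad\Longrightarrow\quad\|\langle\hat G\rangle-T\|\le C(\epsilon+d^{-1/2}).\tag{4}$$

## 4 THE LIMIT OF THE ESTIMATOR $\hat G$

The estimate at each point depends on all other points through the neighborhood graph. We first express $\hat G$ through the weight matrix of this graph. We then show that the graph can be replaced by the complete graph.

**Theorem 1 (Main).** *Assume A1 and A2, and let $K$ have edge order $q$. Let $N=n\,\mathbb{P}(\|X_1-X_2\|<h)$, and suppose that $N\le n/2$ and*

$$\epsilon_n:=(\log n)^p\left[\sqrt{\frac dn}+(\log n)^q\left(\frac1{\sqrt N}+\frac1{\sqrt d}+\frac N{d^{q/2}}\right)\right]\to0.$$

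*Then $\|\langle\hat G\rangle-T\|=O_P(\epsilon_n)$.*

*Proof.* With the matrix $A$ defined in (8) below,

$$\|s\hat G-T\|\le\|s\hat G-T_n(A)\|+\|T_n(A)-T_n\|+\|T_n-T\|.$$

Lemma 5 bounds the third term and gives $\Sigma_n\preceq CI$. Lemmas 1 and 2 then bound the first term for a suitable $s$, and Lemma 4 bounds the second. Apply (4). □

**Remark.** The number $N$ is essentially the expected number of neighbors. For $q=1$ it may be anywhere between $\mathrm{polylog}\,d$ and $\sqrt d/\mathrm{polylog}\,d$. For $q\ge3$ and $n\le d^{1.4}$ it may be anywhere between $\mathrm{polylog}\,d$ and $n/2$. With such $N$ and bounded labels, $n/d\to\infty$ suffices. No smoothness of $f$ is used.

**Theorem 2.** *Take any sample with $|Y_l|\le B$ and $\big|\|X_l-X_j\|^2/r-1\big|\le\delta$ for all $l\ne j$. Suppose that $r\ge1$ and that $\delta\log n+1/n$ is below a small absolute constant. Use the Gaussian kernel with $h^2=r/(3\log n)$. Then, for some $s>0$ and all $v$,*

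$$|v^\top(s\hat G-T_n)v|\le CB^2(\delta\log n+1/n)\,v^\top(\Sigma_n+I)v.\tag{5}$$

*In particular, under A1 and A3, with $r=2d$ and $n\ge d(\log d)^C$, w.h.p.*

$$\|\langle\hat G\rangle-T\|\lesssim\sqrt{d/n}+d^{-1/2}.$$

**Corollary 1 (Consistency for the EGOP).** *Let $Y=f(X)+\eta$ be standardized, with $\eta$ as in A4, and fix $p\ge2$.*

*(i) Let $X\sim N(0,I_d)$, and let $f$ be any linear combination of $d$-variate Hermite polynomials of total degree exactly $p$. Then*

$$\left\|\tfrac12(\langle\hat G\rangle-I)-G\right\|$$

*obeys the last bound of Theorem 2, with the tuning and sample size given there. If each input is first rescaled to length $\sqrt d$, it obeys the bound of Theorem 1, under that theorem's conditions on $K$, $N$ and $\epsilon_n$.*

*(ii) Let $X$ be uniform on $\{\pm1\}^d$, and let $f$ be multilinear and homogeneous of degree $p$. Then the first statement in (i) holds with $G$ replaced by its off-diagonal part.*

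### 4.1 BOUND ON $\|s\hat G-T_n(A)\|$

Write $\kappa(r)=K(\sqrt r)$ and $r_{lj}=\|X_l-X_j\|^2/h^2$. Let $R$ be one plus the diameter of the sample, let $y=(Y_l)_l$, and let $D_w$ be the diagonal matrix with diagonal $w$.

For $v\in\mathbb{R}^d$, let $x$ be either $(v^\top X_l)_l$ or $(v^\top(X_l-\bar X))_l$. Expanding the definition gives

$$U(A)v=D_yD_{A\mathbf 1}x-D_{Ay}x-D_yAx+AD_yx.\tag{6}$$

The spectral norm of a symmetric matrix is at most its largest absolute row sum. So if all $|Y_l|\le B$,

$$\|U(A)v\|\le4B\,\|x\|\max_l\sum_j|A_{lj}|.\tag{7}$$

**Lemma 1.** *Fix a sample with $|Y_l|\le B$. Let $A$ be symmetric and nonnegative with row sums at most 2. Let $\gamma>0$, and let $\epsilon$ be below a small absolute constant. Suppose that, for all $l$ and all $j\ne l$:*

*(a) $\kappa(t^2/h^2)\ge1/2$ and $\sum_{m\ne l}\kappa(r_{lm})\le\epsilon$;*

*(b) $|\kappa'(r_{lj})|$ lies between $(1-\epsilon)\gamma A_{lj}$ and $(1+\epsilon)\gamma A_{lj}$;*

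*(c) moving $r_{lj}$ by at most $3tR/h^2$ changes $\kappa$ and $\kappa'$ by at most a fraction $\epsilon/R$ of their values.*

*Then, for some $s>0$ and all $v$,*

$$|v^\top(s\hat G-T_n(A))v|\le C\epsilon B^2\,v^\top(\Sigma_n+I)v.$$

*Proof.* Fix $l$ and a coordinate $i$, and put $z_j=X_l-X_j$. For $|u|\le t$ define

$$r_j(u)=\frac{\|z_j\|^2+t^2+2uz_{j,i}}{h^2},\qquad D(u)=\sum_j\kappa(r_j(u)),\qquad F(u)=\frac{\sum_j\kappa(r_j(u))Y_j}{D(u)}.$$

Then $F(\pm t)=f_n(X_l\pm te_i)$, and the weight $\kappa_0=\kappa(t^2/h^2)$ of $X_l$ itself does not depend on $u$. So $\hat g_{l,i}$ is the average over $[-t,t]$ of

$$F'(u)=\frac{2}{h^2D(u)}\sum_{j\ne l}|\kappa'(r_j(u))|\,(F(u)-Y_j)\,z_{j,i}.$$

Let $D_l$ and $F_l$ be the total weight and the weighted mean obtained with weights $\kappa_0$ and $\kappa(r_{lj})$, $j\neq l$. By (c),

$$D(u)=D_l(1+O(\epsilon/R)),\qquad F(u)=F_l+O(B\epsilon/R).$$

Put $A'_{lj}=|\kappa'(r_{lj})|/\gamma$ for $l\ne j$, and $A'_{ll}=A_{ll}$. With $\sqrt s=h^2\kappa_0/(2\gamma)$ we obtain

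$$\sqrt s\,\hat g_l=\frac{\kappa_0}{D_l}\sum_jA'_{lj}(F_l-Y_j)z_j+\xi_l,\qquad|\xi_{l,i}|\le\frac{CB\epsilon}R\sum_jA'_{lj}|z_{j,i}|.$$

Since $\|z_j\|\le R$, the triangle inequality gives $\|\xi_l\|\le CB\epsilon$.

By (a), $\kappa_0/D_l=1+O(\epsilon)$ and $F_l=Y_l+O(B\epsilon)$. Take inner products with $v$ and stack over $l$, using the centered $x$. We make three replacements.

- Replacing $F_l$ by $Y_l$ costs at most $CB\epsilon\|(D_{A'\mathbf 1}-A')x\|\le CB\epsilon\|x\|$.
- Replacing $\kappa_0/D_l$ by 1 costs at most $CB\epsilon\|x\|$, by (7).
- Replacing $A'$ by $A$ costs at most $CB\epsilon\|x\|$, by (b) and (7).

Therefore

$$\left\|\sqrt s\,(v^\top\hat g_l)_l-U(A)v\right\|\le CB\epsilon\left(\|x\|+\sqrt n\|v\|\right).$$

Now compare squared norms, using $\|U(A)v\|\le8B\|x\|$ and $\|x\|^2=n\,v^\top\Sigma_nv$. □

*Proof of Theorem 2.* Here $\kappa(r_{lj})=|\kappa'(r_{lj})|=n^{-3}(1+O(\delta\log n))$, and $tR^2/h^2\le Ct\log n$. So Lemma 1 applies with $A=J$, $\gamma=n^{-2}$ and $\epsilon=C(\delta\log n+1/n)$. This proves (5).

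Under A3, Bernstein's inequality gives $\delta\le C\sqrt{(\log n)/d}$ w.h.p. The last claim follows from Lemma 5 and (4). □

We return to the setting of Theorem 1. Put

$$\zeta_{lj}=X_l^\top X_j/\sqrt d,\qquad h^2=2d-2\sqrt d\,\tau,\qquad\ell=4\sqrt{\log n}.$$

Then $1-r_{lj}=2\sqrt d(\zeta_{lj}-\tau)/h^2$. Given $X_l$, the variables $\zeta_{lj}$, $j\ne l$, are i.i.d. copies of a variable $\zeta$. Its density is bounded and proportional to $(1-z^2/d)^{(d-3)/2}$, and $\mathbb{P}(|\zeta|>z)\le2e^{-z^2/2}$.

Since $\epsilon_n\to0$, we have $N/(\log n)^{2q}\to\infty$. As $\mathbb{P}(\zeta>\tau)=N/n\le1/2$, it follows that $0\le\tau\le\ell-1$. Define

$$a(z)=(z-\tau)^{q-1}\mathbf 1\{\tau<z\le\ell\},\qquad\bar a=\mathbb{E}a(\zeta),\qquad A_{lj}=\frac{a(\zeta_{lj})}{n\bar a}\ \ (l\ne j),\qquad A_{ll}=\frac1n.\tag{8}$$

**Lemma 2.** *In the setting of Theorem 1, $\sup a/(n\bar a)\le\alpha:=C\ell^{2q-2}/N$. Moreover, w.h.p. Lemma 1 applies to (8) with $\epsilon=C(N\ell^qd^{-q/2}+\ell/\sqrt d)$.*

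*Proof.* On $[0,\ell]$ the logarithm of the density of $\zeta$ is $2\ell$-Lipschitz. Hence

$$\mathbb{P}(\tau+1/\ell<\zeta\le\ell)\ge e^{-2}\,\mathbb{P}(\tau<\zeta\le\ell-1/\ell)\ge N/(Cn).$$

Thus $\bar a\ge N\ell^{1-q}/(Cn)$, while $a\le\ell^{q-1}$. This proves the first claim.

Note that $\alpha\log n\to0$. By Chernoff and union bounds, w.h.p. all row sums of $A$ are at most 2, each point has at most $2N$ neighbors, and $|\zeta_{lj}|\le\ell$ for $l\ne j$. Since $\zeta$ has a bounded density, also $|1-r_{lj}|\ge n^{-3}$ for all pairs, except with probability $O(\sqrt d/n)$.

For neighbors we then have $0<1-r_{lj}\le C\ell/\sqrt d$. As $r\uparrow1$,

$$\kappa(r)\le C(1-r)^q,\qquad|\kappa'(r)|=q\varphi(1)(1-r)^{q-1}\big(1+O(1-r)\big).$$

These give (a) and (b).

Near $r=1$, both $|\kappa'/\kappa|$ and $|\kappa''/\kappa'|$ are at most $C/(1-r)$. The displacement in (c) is $O(t/\sqrt d)$, so no pair crosses the edge of the window. The relative changes are $O(tn^3/\sqrt d)=O(1/(nR))$, which gives (c). □

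### 4.2 BOUND ON $\|T_n(A)-T_n\|$

We use the following form of Rudelson's inequality [15, Theorem 5.48]. If a matrix $H$ has $n\ge2$ i.i.d. rows $H_l$ with second moment matrix $\Sigma$, then

$$(\mathbb{E}\|H\|^2)^{1/2}\le\sqrt{n\|\Sigma\|}+C\sqrt{\log n\cdot\mathbb{E}\max_l\|H_l\|^2}.\tag{9}$$

The bound does not involve the number of columns. By finite-dimensional projection, it also holds for rows in a separable Hilbert space.

**Lemma 3 (Expansion).** *The matrix (8) satisfies $\mathbb{E}\|A-J\|\le C(\ell/\sqrt d+\sqrt{\alpha\log n})$.*

*Proof.* Let $\psi(x,x')=a(x^\top x'/\sqrt d)/\bar a-1$. Then $|\psi|\le n\alpha$ and $\mathbb{E}\psi(x,X)^2\le n\alpha$.

We first bound the norm $\lambda$ of the integral operator of $\psi$ on the sphere. This operator annihilates constants. By the Funk–Hecke formula, its eigenvalue on harmonics of degree $m\ge1$ is $\mathbb{E}[a(\zeta)P_m(\zeta/\sqrt d)]/\bar a$. Here $P_m$ is the Gegenbauer polynomial normalized by $P_m(1)=1$. Laplace's formula states that

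$$P_m(\rho)=\mathbb{E}\left(\rho+i\sqrt{1-\rho^2}\,\omega\right)^m,$$

where $\omega$ is a coordinate of a uniform unit vector in $\mathbb{R}^{d-1}$. The base has modulus at most one, so $|P_m(\rho)|\le(\rho^2+1/(d-1))^{1/2}$. Therefore $\lambda\le2\ell/\sqrt d$.

The matrix $n(A-J)$ has entries $\psi(X_l,X_j)$ off the diagonal and zeros on it. It equals four times the average, over uniformly random $S\subset[n]$, of its restriction to $S\times S^c$. Consequently

$$n\,\mathbb{E}\|A-J\|\le4\,\mathbb{E}\|H\|,\qquad H_{lj}=\psi(X_l,X_j'),$$

where $X'_1,\dots,X'_n$ is an independent sample.

Given that sample, the rows of $H$ are i.i.d. Their second moment matrix $\Gamma$ is the Gram matrix of the functions $\psi(\cdot,X'_j)$. Applying (9) to these functions gives

$$(\mathbb{E}\|\Gamma\|)^{1/2}\le\lambda\sqrt n+C\sqrt{n\alpha\log n}.$$

By the Chernoff bound,

$$\mathbb{E}\max_l\|H_l\|^2\le n\alpha\,\mathbb{E}\max_l\sum_j|H_{lj}|\le Cn^2\alpha.$$

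A second application of (9), conditional on the $X'_j$, yields $\mathbb{E}\|H\|\le n\lambda+Cn\sqrt{\alpha\log n}$. □

**Lemma 4.** *In the setting of Theorem 1, $\|T_n(A)-T_n\|=O_P(\epsilon_n)$.*

*Proof.* The norm bound for matrices with sub-Gaussian rows [15, Theorem 5.39] and a union bound show that, w.h.p.,

$$\sum_{l\in S}(v^\top X_l)^2\le C(d+|S|\log n)\quad\text{for all }S\subset[n]\text{ and unit }v.\tag{10}$$

The same theorem gives $\|x\|\le C\sqrt n$ for $x=(v^\top X_l)_l$ and all unit $v$.

Apply (6) to $E=A-J$. Its last two terms have norm at most $CB\|E\|\sqrt n$.

For the first two terms, let $w$ be $E\mathbf 1/3$ or $Ey/(3B)$. Then $|w_l|\le1$ and $\sum_lw_l^2\le n\|E\|^2$. So $\sum_lw_l^2x_l^2$ is at most the sum of the $\lceil n\|E\|^2\rceil$ largest values of $x_l^2$, which (10) controls. Altogether,

$$\|U(A)-U(J)\|\le CB\sqrt n\left(\sqrt{d/n}+\|E\|\sqrt{\log n}\right).$$

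By (7), both $U(A)$ and $U(J)$ have norm at most $CB\sqrt n$. Hence

$$\|T_n(A)-T_n\|\le CB^2\left(\sqrt{d/n}+\|E\|\sqrt{\log n}\right),$$

and Lemma 3 finishes the proof. □

### 4.3 BOUND ON $\|T_n-T\|$

We state this step for a weighted family that is needed later. Let $(X',Y')$ and $(X'',Y'')$ be independent copies of $(X,Y)$, and put $S=2Y^2+Y'^2+Y''^2$. For $c\ge0$ define

$$T^{(c)}=\mathbb{E}\left[e^{-cS}(Y-Y')(Y-Y'')(X-X')(X-X'')^\top\right],\qquad A^{(c)}_{lj}=\frac1ne^{-c(Y_l^2+Y_j^2)}.$$

Then $T^{(0)}=T$ and $A^{(0)}=J$. The following lemma is proved in the appendix.

**Lemma 5.** *Assume A1, and A2 or A3. Let $c\in[0,2]$ and $B^2\sqrt{d/n}\le1$. With probability $1-O(n^{-8})$,*

$$\Sigma_n\preceq CI\qquad\text{and}\qquad\|T_n(A^{(c)})-T^{(c)}\|\le CB^2\sqrt{d/n}.$$

### 4.4 FROM $T$ TO THE EGOP

*Proof of Corollary 1.* For Gaussian $X$ and any centered polynomial $f$, two integrations by parts give $\mathbb{E}[f^2(XX^\top-I)]=\mathbb{E}\nabla^2(f^2)$. Therefore

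$$T=I+2G+2\,\mathbb{E}[f\,\nabla^2f]+3bb^\top.\tag{11}$$

In (i), the entries of $\nabla^2f$ have Hermite degree $p-2$, and the coordinates of $X$ have degree one. Both are orthogonal to $f$, so $T=I+2G$. Rescaling $X$ to length $\sqrt d$ changes each unit linear form by $O(d^{-1/2})$ in $L^4$. It therefore changes $T$ by $O(d^{-1/2})$. Theorems 1 and 2 now give (i).

In (ii), $b=0$ and $T_{ii}=1$. For $i\ne j$, write $f=f_0+x_if_1+x_jf_2+x_ix_jf_3$, where the $f_m$ do not involve $x_i$ or $x_j$. Then

$$T_{ij}=2\mathbb{E}[f_1f_2]+2\mathbb{E}[f_0f_3].$$

The first term is $2G_{ij}$. The second vanishes because $f_0$ and $f_3$ have different degrees. □

**Remark (Optimality).** For $n\le d^2$, the rate obtained from Theorem 2 in (i) is optimal up to logarithms. Take $f_\theta(x)=\mathrm{He}_p(\theta^\top x)/\sqrt{2\,p!}$ for unit $\theta$, and $\eta\sim N(0,1/2)$. Then $G=(p/2)\theta\theta^\top$, and the Kullback–Leibler divergence between two samples is at most $np\|\theta-\theta'\|^2/2$. Fano's inequality on a cap whose radius is a small multiple of $\sqrt{d/n}$ gives a lower bound of that order. In contrast, the targets in (i) form a sphere of dimension of order $d^p$. With the same noise, Fano's inequality shows that estimating $f$ needs order $d^p$ samples.

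**Remark (One pass can fail).** If $g\ne0$ is even, centered and supported in $[-1/2,1/2]$, then $\mathbb{E}[g(Z)^2(Z^2-1)]<0$ for $Z\sim N(0,1)$. By density, the same holds for some even centered polynomial. For this single-index link, the relevant direction is the *bottom* eigenvector of $T$. Interpolating between it and $\mathrm{He}_2$ gives a nonconstant polynomial link with $T=I$.

## 5 REGRESSION WITH THE ESTIMATED METRIC

This section uses the Gaussian kernel. Given a metric $M$ and a batch of data, compute $\hat G$ from the pairs $(M^{1/2}X_l,Y_l)$ and set

$$\Phi(M)=\langle M^{1/2}\hat GM^{1/2}\rangle.$$

This is the metric on the original inputs after one more application of the preprocessing in [14].

Let $\mathcal R(M)$ be the mean squared error, relative to $f$, of $\lceil\sqrt n\rceil$-nearest neighbor regression in the metric $M$ on a fresh batch of size $n$. Let $\Pi_V$ be the projector on a subspace $V$, and put $\Pi=P^\top P$. The next lemma is proved in the appendix.

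**Lemma 6.** *Assume A4. Suppose a positive multiple of $M\succeq0$ has $k$ eigenvalues in $[1/2,2]$, with eigenspace $V$, and all other eigenvalues at most $Cd^{-3/4}$. Then*

$$\mathcal R(M)\lesssim\|\Pi_V-\Pi\|^2+d^{-1/(4k)}.$$

### 5.1 TWO PASSES OVER THE SAME SAMPLE

A *double pass* with parameter $c$ first computes $M_1=\Phi(I)$ with $h^2=2d/(3\log n)$. It then computes $M_2=\Phi(M_1)$ on the same batch with $h^2=d^2/(cn)$. Here $n$ and $d$ are the size and dimension of that batch.

Start with $V=\{0\}$ and repeat the following stage until it adds nothing.

1. Draw $n$ fresh points. Keep those with $\|\Pi_VX_l\|\le1$, and project their inputs on $V^\perp$.
2. Run a double pass on these data, with $c$ drawn uniformly from $[1,2]$.
3. Add to $V$ the eigenvectors of $M_2$ whose eigenvalues differ from 1 by more than $1/\log d$.

The procedure is not told $g$ or $k$, and it never transforms the labels.

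**Theorem 3.** *Assume A4 and $d(\log d)^C\le n\le d^{4/3}$, with $C$ large enough. Then w.h.p. the procedure stops after at most $k+1$ stages, and*

$$\|\Pi_V-\Pi\|\lesssim\sqrt{d/n},\qquad\mathcal R(\Pi_V)\lesssim d/n+d^{-1/(4k)}.$$

The first pass lengthens each $X_l$ by an amount that depends on $Y_l^2$. The second pass turns these lengths into weights. The next lemma makes this precise.

**Lemma 7.** *Assume A1 with $X\sim N(0,I_d)$. Let $c\in[1,2]$ and $d(\log d)^C\le n\le2d^{4/3}$. Then w.h.p., for some $s>0$,*

$$\|sM_2-TT^{(c)}T\|\lesssim\sqrt{d/n}.$$

*Proof.* We first show that w.h.p., for all $l\ne j$ and $z=X_l-X_j$,

$$z^\top M_1z=2d+\frac{d^2}n(Y_l^2+Y_j^2)+\tilde O(\sqrt d).\tag{12}$$

W.h.p. we have $\|X_l\|^2=d+\tilde O(\sqrt d)$ and $X_l^\top X_j=\tilde O(\sqrt d)$ for all $l\ne j$. Also $\bar Y$ and $\mathbb{E}_nY^2-1$ are $\tilde O(n^{-1/2})$.

Put $H=\mathbb{E}_n[Y^2XX^\top]$ and $w_m=\mathbb{E}_n[Y^mX]$ for $m=0,1,2$. By (3), $T_n-H$ is a matrix of norm $\tilde O(n^{-1/2})$ plus a combination of the matrices $w_mw_{m'}^\top$ with bounded coefficients.

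We have $\|w_m\|\lesssim1$, and also $|w_m^\top X_l|\lesssim1$. Indeed, the $l$-th summand of $w_m$ contributes $\tilde O(d/n)$ to this inner product, and the rest of $w_m$ is independent of $X_l$.

It follows that $\operatorname{tr}T_n=d+\tilde O(\sqrt d)$. By (5), $\|M_1-T_n\|\lesssim d^{-1/2}$. Hence $z^\top M_1z=z^\top Hz+\tilde O(\sqrt d)$.

The summands $l$ and $j$ of $H$ contribute $(d^2/n)(Y_l^2+Y_j^2)+\tilde O(d^{3/2}/n)$. The remaining matrix is independent of $z\sim N(0,2I)$. It has norm $\tilde O(1)$ and trace $d+\tilde O(\sqrt d)$. By concentration of Gaussian quadratic forms, it contributes $2d+\tilde O(\sqrt d)$. A union bound proves (12).

In the second pass, (12) gives

$$\kappa(r_{lj})=|\kappa'(r_{lj})|=ne^{-2cn/d}A^{(c)}_{lj}\left(1+\tilde O(n/d^{3/2})\right).$$

Here $n/d^{3/2}\le C\sqrt{d/n}$, $ne^{-2cn/d}\le1/n$, and $tR^2/h^2\lesssim tn/d$. So Lemma 1 applies to the inputs $M_1^{1/2}X_l$, with $A=A^{(c)}$ and $\epsilon\lesssim\sqrt{d/n}$. In the original coordinates it gives

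$$\|sM_2-M_1T_n(A^{(c)})M_1\|\lesssim\sqrt{d/n}.$$

Apply Lemma 5 with parameters $0$ and $c$. □

The limit in Lemma 7 reveals a relevant direction whenever one remains.

**Lemma 8.** *Let $X\sim N(0,I_d)$, and let $Z$ consist of its first $j$ coordinates. Let $W$ be independent of $X$, with a positive density on a unit ball of fixed dimension, possibly zero. Let $Y=g(W,Z)+\eta$ be standardized, with $g$ a polynomial and $\eta$ independent, centered and sub-Gaussian. Then*

$$TT^{(c)}T=\beta_c(I+Q_c),$$

*where $\beta_c>0$ and $Q_c$ vanishes outside its leading $j\times j$ block. Neither $\beta_c$ nor this block depends on $d$. If $g$ depends on $Z$, then $Q_c\ne0$ for all but countably many $c>0$.*

*Proof.* The last $d-j$ coordinates are independent of $(Y,Z)$. So $T^{(c)}$ is block diagonal, with second block $\beta_cI$, where

$$\beta_c=\mathbb{E}\left[e^{-2cY^2}\Big(\mathbb{E}\big[e^{-cY'^2}(Y-Y')\mid Y\big]\Big)^2\right]>0,\qquad\beta_0=1.$$

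This gives the stated form.

The matrix $Q_c$ is analytic in $c>0$ and continuous at $0$. It thus suffices to rule out $Q_c\equiv0$. In that case $T^3=I$, so $T=I$ and $T^{(c)}=\beta_cI$ for all $c$.

Let $m\ge1$ be the degree of $g$ in $Z$. If $m=1$, write $g=g_0(W)+g_1(W)^\top Z$. The leading block of $T-I$ is then at least $2\mathbb{E}[g_1g_1^\top]\ne0$, a contradiction.

Now let $m\ge2$. Taking the trace of the leading block of $T^{(c)}-\beta_cI$ gives $\mathbb{E}[e^{-cS}\Psi]=0$ for all $c>0$, where

$$\Psi=(Y-Y')(Y-Y'')\left((Z-Z')^\top(Z-Z'')-j\right).$$

By uniqueness of Laplace transforms, $\mathbb{E}[\Psi;S>s]=0$ for every $s$. We show that this fails for large $s$.

Let $\omega>0$ be the maximum modulus, over $\|W\|\le1$ and $\|Z\|=1$, of the part of $g$ of degree $m$ in $Z$. For small $\delta>0$ and $\rho\to\infty$, define the events

$$\Omega=\{S>2\omega^2\rho^{2m}\},$$

$$\Lambda=\left\{\|Z\|^2+\|Z'\|^2+\|Z''\|^2\le(1+2\delta)\rho^2,\ \ \max(|\eta|,|\eta'|,|\eta''|)\le\rho^{3/2}\right\}.$$

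Take $W$ near a maximizer, $\eta$ bounded, and $Z$ within distance one of $(1+\delta/4)\rho$ times the maximizing direction. This shows that

$$\mathbb{P}(\Omega)\ge e^{-(1+\delta)\rho^2/2}$$

for large $\rho$. Since $\Psi$ has all moments, Gaussian tails and Hölder's inequality give

$$\mathbb{E}[1+|\Psi|;\Lambda^c]\le e^{-(1+2\delta)\rho^2/2+o(\rho^2)}=o(\mathbb{P}(\Omega)).$$

Put $x=\|Z\|^2/\rho^2$, and define $x'$ and $x''$ likewise. On $\Lambda$ we have $|Y|\le\omega\rho^m(x^{m/2}+o(1))$, and similarly for the two copies. So on $\Omega\cap\Lambda$,

$$2x^m+x'^m+x''^m\ge2-o(1),\qquad x+x'+x''\le1+2\delta.$$

Without the error terms, the only nonnegative solution is $(1,0,0)$. By compactness, for small $\delta$ and large $\rho$ we get $x\ge0.9$ and $x',x''\le0.01$. Then $|Y'|,|Y''|\le0.02\,\omega\rho^m$, and the definition of $\Omega$ forces $|Y|\ge0.9\,\omega\rho^m$. Hence $\Psi\ge1$ on $\Omega\cap\Lambda$, and

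$$\mathbb{E}[\Psi;\Omega]\ge\mathbb{P}(\Omega)-\mathbb{E}[1+|\Psi|;\Lambda^c]>0.$$

This is the required contradiction. □

*Proof of Theorem 3.* Condition on the parameters $c$ of all stages. We show by induction that, w.h.p., each stage starts with

$$\epsilon:=\|\Pi_V-\Pi_{V_*}\|\lesssim\sqrt{d/n}.$$

Here $V_*=P^\top V_0$, for a subspace $V_0\subset\mathbb{R}^k$ that depends on the earlier parameters but not on $d$. Initially $V_0=\{0\}$.

Given $V$, a constant fraction of the fresh points is kept, and their projections on $V^\perp$ are exactly standard Gaussian. Choose an orthogonal matrix $O$ with $OV=V_*$ and $\|O-I\|\le C\epsilon$. On the kept points, $Y$ differs from $Y_*=g(POX)+\eta$ by $O(\epsilon)$ in each fixed $L^r$. The conditional variance of $Y_*$ is a positive constant. So the standardized $Y$ satisfies A1, and Lemma 7 applies.

By Hölder's inequality, replacing $Y$ by $Y_*$ changes $T$ and $T^{(c)}$ by $O(\epsilon)$. In the coordinates $OX$, the label $Y_*$ has the form in Lemma 8. The variable $W$ is the component in $V_*$, and $Z$ is the remaining relevant component. In these coordinates,

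$$\|M_2-I-Q_c\|\lesssim\sqrt{d/n}.$$

This error is $o(1/\log d)$, while the nonzero eigenvalues of $Q_c$ do not depend on $d$. By the Weyl and Davis–Kahan inequalities, step 3 adds a subspace within $\tilde O(\sqrt{d/n})$ of the range of $Q_c$. This completes the induction.

By Lemma 8, almost surely over $c$, that range is nonzero unless $V_0=\mathbb{R}^k$. When $V_0=\mathbb{R}^k$ we have $Q_c=0$, and the procedure stops. Constants that depend on the parameters $c$ are absorbed by one more factor of $\log d$, so dominated convergence removes the conditioning. Lemma 6 gives the risk bound. □

### 5.2 PLAIN ITERATION

We finally remove the slabs and the selection of eigenvectors. Put $M_0=I$ and $M_{m+1}=\Phi(M_m)$. Each round uses a fresh batch of size $n$ and $h^2=2d/(3\log n)$. Stop at the first $m$ with $\|M_m\|\ge d^{3/4}$.

**Theorem 4.** *Assume A4, and suppose $T=I+(\lambda-1)\Pi$ with $\lambda>1$. Let $n\ge d(\log d)^C$, with $C$ large enough. Then w.h.p. the iteration stops at some $m\le\log_2\log d+O(1)$, and*

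$$\mathcal R(M_m)\lesssim d/n+d^{-1/(4k)}.$$

By (11), the hypothesis holds for links proportional to $\mathrm{He}_p(z)$, to $\sum_{i\le k}\mathrm{He}_p(z_i)$, or to $z_1\cdots z_p$, for every $p\ge2$.

*Proof.* Suppose first that $M_m\succeq I/2$ and $\|M_m\|_F\le Cd^{3/4}$. With probability $1-O(n^{-8})$, all squared distances in the transformed batch are $2d+\tilde O(d^{3/4})$, and its covariance matrix is at most $CM_m$. The error in (5) is then controlled relative to $M_m$. Together with Lemma 5, this gives

$$M_{m+1}\propto M_m(T+E_m)M_m,\qquad\|E_m\|\le\epsilon,\tag{13}$$

where $\epsilon\lesssim\sqrt{d/n}+d^{-1/4}$ does not depend on $m$.

We consider only rounds with $2^m\le C\log d$, so that $2^m\epsilon=o(1)$. Let $L_0=I$ and $L_{m+1}=L_m(T+E_m)L_m$. Then $M_m=\langle L_m\rangle$.

*The top eigenspace.* Without errors, $L_m$ would be $T^{2^m-1}$, which has norm $\rho_m=\lambda^{2^m-1}$. The relative error $e_m=\|L_m-T^{2^m-1}\|/\rho_m$ satisfies

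$$1+e_{m+1}\le(1+e_m)^2(1+\epsilon),$$

so $e_m\le C2^m\epsilon$. For $m\ge1$, the top $k$ eigenvalues of $L_m$ are therefore $(1+o(1))\rho_m$. By Davis–Kahan, their eigenspace $V_m$ satisfies

$$\theta_m:=\|\Pi_{V_m}-\Pi\|\le C2^m\epsilon.$$

*The other eigenvalues.* Since $T+E_m\succeq(1-\epsilon)I$,

$$\lambda_d(L_{m+1})\ge(1-\epsilon)\lambda_d(L_m)^2.$$

For an upper bound, consider the vectors $x$ such that $w=L_mx$ satisfies $\Pi w=0$. They form a subspace of codimension $k$. On it, for $m\ge1$,

$$x^\top L_{m+1}x\le(1+\epsilon)\|w\|^2,\qquad\|x\|^2\ge\frac{(1-\theta_m^2)\|w\|^2}{\lambda_{k+1}(L_m)^2}.$$

By Courant–Fischer,

$$\lambda_{k+1}(L_{m+1})\le\frac{1+\epsilon}{1-\theta_m^2}\,\lambda_{k+1}(L_m)^2.$$

Also $\lambda_{k+1}(L_1)\le1+\epsilon$. Taking logarithms in the two recursions shows that the last $d-k$ eigenvalues of $L_m$ are $1+O(2^m\epsilon)$.

*Stopping.* It follows that $\|M_m\|=(1+o(1))\,d\rho_m/(d+k\rho_m)$. If the iteration has not stopped, then $\rho_m=O(d^{3/4})$. So $M_m$ meets the two conditions used for (13), which closes the induction.

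The iteration has stopped by the time $\rho_m\ge d$, and this happens with $2^m\le C\log d$. At the stopping time, $\rho_m\ge d^{3/4}/2$. Apply Lemma 6 to $L_m/\rho_m$. □

**Remark (Scope).** The results do not cover the boxcar kernel or large difference steps. Inequality (5) needs no model for the inputs, but our identification of $T$ with the EGOP uses Gaussian or Boolean inputs. Theorem 4 assumes equal relevant eigenvalues of $T$ because the powers $T^{2^m-1}$ drive unequal ones apart. Theorem 3 has no such restriction.

## References

[1] K. Beyer, J. Goldstein, R. Ramakrishnan, and U. Shaft. When is "nearest neighbor" meaningful? In *ICDT*, 1999.

[2] S. Chen and R. Meka. Learning polynomials of few relevant dimensions. In *COLT*, 2020. arXiv:2004.13748.

[3] A. Damian, J. D. Lee, and J. Bruna. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.

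[4] A. Damian, J. D. Lee, and M. Soltanolkotabi. Neural networks can learn representations with gradient descent. In *COLT*, 2022.

[5] Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborová, and F. Krzakala. The benefits of reusing batches for gradient descent in two-layer networks: Breaking the curse of information and leap exponents. In *ICML*, 2024.

[6] N. El Karoui. The spectrum of kernel random matrices. *Annals of Statistics*, 38(1), 2010.

[7] M. Hristache, A. Juditsky, J. Polzehl, and V. Spokoiny. Structure adaptive approach for dimension reduction. *Annals of Statistics*, 29(6), 2001.

[8] A. Kokot, A. Hemmady, V. Thiyageswaran, and M. Meila. Local EGOP for continuous index learning. arXiv:2601.07061, 2026.

[9] J. D. Lee, K. Oko, T. Suzuki, and D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. In *NeurIPS*, 2024.

[10] B. Li, H. Zha, and F. Chiaromonte. Contour regression: A general approach to dimension reduction. *Annals of Statistics*, 33(4), 2005.

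[11] S. Liu, S. Mohanty, T. Schramm, and E. Yang. Local and global expansion in random geometric graphs. In *STOC*, 2023.

[12] P. Netrapalli, P. Jain, and S. Sanghavi. Phase retrieval using alternating minimization. In *NIPS*, 2013.

[13] A. Radhakrishnan, D. Beaglehole, P. Pandit, and M. Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science*, 383, 2024.

[14] S. Trivedi, J. Wang, S. Kpotufe, and G. Shakhnarovich. A consistent estimator of the expected gradient outerproduct. In *UAI*, 2014.

[15] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

[16] G. Yuan, M. Xu, S. Kpotufe, and D. Hsu. Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469, 2023.

[17] L. Zhu, D. Davis, D. Drusvyatskiy, and M. Fazel. Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082, 2026.

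## A Omitted proofs

*Proof of Lemma 5.* Let $X_+=(1,X)$. If $|\phi|\le1$ and $v$ is a unit vector, then $\phi(Y)(v^\top X_+)^2$ is uniformly subexponential. Bernstein's inequality and a $1/4$-net of the unit sphere give

$$\left\|(\mathbb{E}_n-\mathbb{E})\left[\phi(Y)X_+X_+^\top\right]\right\|\le C\sqrt{d/n}$$

with probability at least $1-2e^{-d}$. Taking $\phi=1$ bounds $\Sigma_n$.

Apply this bound to the nine functions $y^ie^{-jcy^2}$ with $i,j\in\{0,1,2\}$, set to zero for $|y|>B$ and divided by $B^2$. With probability at least $1-n^{-9}$, the truncation does not affect the sample. By Hölder's inequality, it changes each expectation by $O(1/n)$. So each of the nine untruncated moment matrices is estimated within $CB^2\sqrt{d/n}$.

On expansion, $T^{(c)}$ is a fixed finite sum of products of scalar, vector and matrix blocks of these moment matrices. All the blocks have bounded norm. The matrix $T_n(A^{(c)})$ is the same expression with $\mathbb{E}_n$ in place of $\mathbb{E}$. The claim follows. □

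*Proof of Lemma 6.* Rescale $M$ as in the statement, and let $M_\perp$ be its restriction to $V^\perp$. Then $\|M_\perp\|_F\le Cd^{-1/4}$. Put $\theta=\|\Pi_V-\Pi\|$.

Let $X$ be the query and $z_j=X-X_j$. With probability at least $1-n^{-9}$, for all $j$,

$$z_j^\top M_\perp z_j=2\operatorname{tr}M_\perp+\tilde O(d^{-1/4}),\qquad\|P(I-\Pi_V)z_j\|\lesssim\theta,\qquad\|PX\|+\|PX_j\|\lesssim1.\tag{14}$$

With probability $1-\tilde O(n^{-1/4})$, we also have $\|\Pi_VX\|^2\le(\log n)/2$. The ball in $V$ of radius $n^{-1/(8k)}$ around $\Pi_VX$ then has Gaussian mass at least $n^{-3/8}/C$. Except with exponentially small probability, it contains at least $\lceil\sqrt n\rceil$ projected sample points.

Compare the selected neighbors with these points. By the first part of (14), every selected neighbor satisfies

$$\|\Pi_Vz_j\|^2\lesssim n^{-1/(4k)}+d^{-1/4}.$$

Since $g$ is a polynomial, the rest of (14) gives

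$$|f(X_j)-f(X)|^2\lesssim\theta^2+d^{-1/(4k)}.$$

If (14) holds but the ball contains too few points, the squared bias is $\tilde O(1)$. This case contributes $\tilde O(n^{-1/4})$ to the risk. The failure of (14) contributes $O(1/n)$, by Cauchy–Schwarz and $\mathbb{E}\max_jf(X_j)^4\le Cn$. Finally, the averaged noise has variance $O(n^{-1/2})$. □
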